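# Efficiency limits of goodness-of-fit tests based on linear-form characterizations of the Lévy and other stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several goodness-of-fit tests for stable laws compare two linear forms that are equidistributed under the null hypothesis. We determine the best efficiency of such tests for every strictly stable law known up to scale, and for every finite system of identities with positive coefficients. The answer is given by the distance of the score of the alternative from a "blind space". The bound is sharp for the local power of continuous functionals of the $V$-empirical process, and for the local exact Bahadur slopes of its non-degenerate seminorms.

For non-Gaussian laws, the blind space is generated by the common zeros, in $\operatorname{Re}s>1/2$, of exponential sums attached to the identities. One identity therefore always misses infinitely many directions, even when it characterizes the law. Two suitable identities miss only the directions tangent to the strictly stable laws of the same index. For the Lévy distribution, two identities give a Laplace-transform test that is locally Bahadur optimal against all regular alternatives. In contrast, the efficiency bound for a single two-term identity tends to zero, for every score, as the ratio of its coefficients tends to zero.

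***MSC Classification 2020*** 62E10, 62G10, 62G20, 60E07

## 1 Introduction

The standard Lévy distribution has density

$$f_0(x)=(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)},\qquad x>0.$$

If $X_1,X_2$ are independent with this law, then for all $a,b>0$

$$\frac{aX_1+bX_2}{(\sqrt a+\sqrt b)^2}\overset{d}{=}X_1. \tag{1}$$

Ahsanullah and Nevzorov [1] studied (1) as a characterization, and Bhati and Kattumannil [2] turned it into a goodness-of-fit (GOF) test. Lukić and Milošević [13] compared the two sides of (1) through weighted $V$-empirical Laplace transforms. Against their five alternatives, the best of their statistics have local approximate Bahadur efficiencies between 0.86 and 0.97. They left the behaviour under contiguous alternatives as an open question.

The idea of testing fit through equidistributed statistics goes back to Linnik [11]. Linear forms were used for the normal law in [12, 15] and for multivariate stable laws in [14]. Nikitin [17, Section 9.1] lists such tests for general stable laws among the open directions of the field. In [12, 13, 15], and in recent work such as [7], efficiency is computed for one statistic and one alternative at a time. This does not show whether a loss is caused by the statistic or by the characterization itself.

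Our goal is to settle that question for linear forms. We take a strictly stable law known up to scale and finitely many identities with positive coefficients. We find the sharp efficiency bound over a class of statistics that contains the usual integral, supremum and $L^2$ types. There are three main consequences.

* For a non-Gaussian law, any single identity leaves an infinite-dimensional space of scores against which all these tests have zero efficiency. Two suitable identities remove this defect. For the normal law one is enough.
* For the Lévy law, the identity used in [13], together with any other case of (1), gives a single test with local Bahadur efficiency one against every regular alternative.
* For the Lévy law, the efficiency bound for (1) tends to zero for every score as $a/b\to0$. For the normal law with shift alternatives, the efficiency of the integral test tends to one in the corresponding limit [12, 17].

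The first statement differs from Janssen's theorem [8], by which each individual test has little power outside its own finite set of directions. Here the loss is total, and it is shared by all the tests.

Several ingredients have predecessors. The exponential sums below are Linnik's, and their zeros govern the exact solutions of the identities [9, 11]. Lévy [10] observed that two convolution identities can determine a stable law when one does not, and the stability of his theorem is studied in [22]. The eigenfunctions $|t|^\gamma\varphi(t)$ of the linearized convolution map appear in renormalization-group treatments of stable laws [3]. Our expansion in root vectors follows the classical theory of mean-periodic functions [18]. Approximating a score by combinations of transforms is an idea of Feuerverger and McDunnough [6]. To our knowledge, the description of the blind space and the resulting efficiency bounds are new.

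Section 2 introduces the tests, and Section 3 describes the blind space. Section 4 gives the efficiency bounds, which Section 5 applies to the Lévy distribution. The proofs are collected in Appendix A.

Throughout, $P$ is a non-degenerate strictly stable law of index $\alpha\in(0,2]$, with distribution function (df) $F$, density $f$ and characteristic function $\varphi$. Thus $\varphi(t)=e^{-zt^\alpha}$ for $t>0$, where $\operatorname{Re}z>0$. For $\alpha<2$ we call a tail *heavy* if it has exact order $|x|^{-\alpha}$, and $\kappa\in\{1,2\}$ denotes the number of heavy tails. The hypothesis $H_0$ is that the sample comes from $P$ up to scale.

## 2 On tests based on linear forms

An *identity* is a pair of finite lists $(p_j)$, $(q_j)$ of positive numbers, each with sum one, that are not permutations of each other. If $X_1,X_2,\dots$ are independent with law $P$, then

$$U=\sum_j p_j^{1/\alpha}X_j\quad\text{and}\quad V=\sum_j q_j^{1/\alpha}X_j$$

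both have law $P$. The *determining function* of the identity is

$$M(s)=\sum_jp_j^s-\sum_jq_j^s,\qquad s\in\mathbb C .$$

It vanishes at $s=1$, but not identically. For (1) we have $\alpha=1/2$ and

$$M(s)=p^s+(1-p)^s-1,\qquad p=\frac{\sqrt a}{\sqrt a+\sqrt b}.$$

**Remark 1.** For a fixed pair $(a,b)$, equation (1) characterizes the Lévy laws among the laws on $(0,\infty)$ exactly when $\log p/\log(1-p)$ is irrational [4]. Otherwise, and in particular for $a=b$, it also has semistable solutions. Our results cover both cases.

Fix a system of $d$ identities, with forms $U_i,V_i$ and determining functions $M_i$. For a df $G$ put

$$\Delta(G)(x)=\big(P_G(U_i\le x)-P_G(V_i\le x)\big)_{i\le d}.$$

Let $F_n$ be the empirical df. Let $\hat\sigma>0$ be a scale-equivariant estimator such that, for samples from $P$,

$$\limsup_{n\to\infty} n^{-1}\log P(|\hat\sigma-1|>\delta)<0\quad\text{for every }\delta>0. \tag{2}$$

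A suitable multiple of the median of the $|X_j|$ satisfies (2). In the Lévy case so does the maximum likelihood estimator, by Cramér's theorem. The process

$$D_n(x)=\Delta(F_n)(\hat\sigma x)$$

compares the $V$-empirical dfs of the forms, computed from $Y_j=X_j/\hat\sigma$. It is scale free. We regard it as an element of the space of $\mathbb R^d$-valued càdlàg functions vanishing at $\pm\infty$, with the uniform norm.

A *seminorm statistic* is $T_n=N(D_n)$, where $N$ is a continuous seminorm on this space. Examples are the Kolmogorov-type statistic, the square root of the $\omega^2$-type statistic, and the statistics $J_{n,u}$ and $|R_{n,u}|$ of [13]. The last two use (1) with $a=b$ and are given, for $u>0$, by

$$J_{n,u}=\sup_{t>0}e^{-ut}t^{3/2}\Big|\int e^{-tx}\,dD_n(x)\Big|,\qquad R_{n,u}=-\Gamma(5/2)\int (u+x)^{-5/2}\,dD_n(x). \tag{3}$$

The Bhati–Kattumannil statistic equals $\int D_n\,dF+o_P(n^{-1/2})$.

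## 3 The blind space

Let $H$ be the space of functions in $L^2(P)$ with mean zero, with norm $\|\cdot\|$. Functions are complex-valued in this section. Scores are real, and in statements about scores we use the real elements of each space.

For independent $X,Y\sim P$ and $0<c\le1$ define

$$T_ch(x)=E\big[h(X)\mid c^{1/\alpha}X+(1-c)^{1/\alpha}Y=x\big].$$

To an identity we attach the operator $A=\sum_jT_{p_j}-\sum_jT_{q_j}$. If an alternative has score $h$, then $Ah$ is the difference between the scores of $U$ and $V$. The *blind space* of the system is

$$\mathcal B=\{h\in H: A_1h=\dots=A_dh=0\}.$$

To describe it, put

$$r_h(t)=E[h(X)e^{itX}]/\varphi(t).$$

Let $E(s,m)$ consist of those $h\in H$ for which, on each of the half-lines $t>0$ and $t<0$, the function $r_h$ is $|t|^{\alpha s}$ times a polynomial in $\log|t|$ of degree less than $m$.

**Theorem 1.** *Let $Z$ be the set of common zeros of $M_1,\dots,M_d$. For $s\in Z$, let $m(s)$ be the least of their multiplicities at $s$. Then $\mathcal B$ is the closed linear span of the spaces $E(s,m(s))$, $s\in Z$. Moreover:*

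*(a) If $\alpha<2$, then $\dim E(s,m)=\kappa m$ for $\operatorname{Re}s>1/2$, and $E(s,m)=\{0\}$ for $\operatorname{Re}s\le1/2$.*

*(b) If $\alpha=2$ and $2s$ is a positive integer, then $E(s,m)$ is spanned by the Hermite polynomial of degree $2s$ for $P$. For all other $s$ it is $\{0\}$.*

The space $E(1,1)$ always lies in $\mathcal B$. It consists of the scores obtained by varying $z$, so it is tangent to the strictly $\alpha$-stable laws, all of which satisfy every identity. It is spanned by the scale score if $\kappa=1$ or $\alpha=2$. If $\kappa=2$, it also contains the skewness score (the location score when $\alpha=1$). We call a system *complete* if $\mathcal B=E(1,1)$.

**Corollary 1.**

*(a) For $\alpha<2$, a system is complete if and only if $s=1$ is its only common zero in $\operatorname{Re}s>1/2$ and $m(1)=1$.*

*(b) For $\alpha<2$, the blind space of any single identity is infinite-dimensional.*

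*(c) For every $\alpha$ and every $p\in(0,1)\setminus\{1/2\}$, the two identities with $V=X_1$ and first lists $(1/2,1/2)$ and $(p,1-p)$ form a complete system.*

*(d) For $\alpha=2$, every single identity with $V=X_1$ is complete.*

**Remark 2.** By Remark 1, equation (1) is a characterization when $M$ has no zero other than $1$ on the line $\operatorname{Re}s=1$. Completeness requires the same of the whole half-plane $\operatorname{Re}s>1/2$.

## 4 Asymptotic efficiency

A family of densities $g(x;\theta)$, $\theta\ge0$, with $g(\cdot;0)=f$, is a *regular alternative with score* $h\in H$ if, as $\theta\to0$,

$$\int\Big(\sqrt{g(x;\theta)}-\sqrt{f(x)}-\tfrac{\theta}{2}h(x)\sqrt{f(x)}\Big)^2dx=o(\theta^2)$$

and the Kullback–Leibler distance from $g(\cdot;\theta)$ to $f$ tends to zero. Every real $h\in H$ is such a score: take $g$ proportional to $(1+\tanh\theta h)f$. The five alternatives in the efficiency table of [13] are regular. Put

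$$\rho(h)=\operatorname{dist}(h,\mathcal B).$$

Fix a linear space $\mathcal K$, dense in $L^2(P)$, of real absolutely continuous functions with integrable derivative. For $k=(k_1,\dots,k_d)\in\mathcal K^d$, define the integral statistic

$$L_n(k)=\sum_{i\le d}\int k_i\,dD_{n,i}.$$

It is a $V$-statistic of the standardized sample.

We begin with contiguous alternatives. Let $\Phi$ be the standard normal df and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

**Theorem 2.** *Let $T_n=\Psi(\sqrt nD_n)+o_P(1)$ under $H_0$, with $\Psi$ continuous. Suppose that the test $\{T_n>c\}$ has limiting size $\varepsilon\in(0,1)$ and that the null limit law of $T_n$ has no atom at $c$. Then, under a regular alternative with score $h$ and $\theta=n^{-1/2}$,*

$$\lim_{n\to\infty}P_\theta(T_n>c)\le\Phi(\rho(h)-z_\varepsilon).$$

*If $h\in\mathcal B$, the limit equals $\varepsilon$. For every $h$, the bound is the supremum of the limiting powers of the one-sided tests of limiting size $\varepsilon$ based on the statistics $L_n(k)$.*

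We turn to Bahadur efficiency; see [16] for the general theory. Let $\pi_n$ be the exact $p$-value of a statistic whose large values are significant. Its lower and upper exact slopes are

$$c_-(\theta)=\sup\{c:P_\theta(-\tfrac2n\log\pi_n\ge c)\to1\},\qquad c_+(\theta)=\inf\{c:P_\theta(-\tfrac2n\log\pi_n\le c)\to1\}.$$

Both equal the exact slope when it exists. Put

$$\mu_h(x)=\Big(\int_{-\infty}^xA_ih\,dP\Big)_{i\le d}.$$

We call a seminorm statistic *non-degenerate* if $N(\mu_v)>0$ for some $v\in H$.

**Theorem 3.**

*(a) For every non-degenerate seminorm statistic and every regular alternative with score $h$,*

$$\limsup_{\theta\to0}c_+(\theta)/\theta^2\le\rho(h)^2.$$

*(b) Given $\eta>0$ and finitely many regular alternatives, some maximum of finitely many statistics $|L_n(k)|$ satisfies $\liminf_{\theta\to0}c_-(\theta)/\theta^2\ge\rho(h)^2-\eta$ for each of them.*

*(c) There are $k^{(m)}\in\mathcal K^d$ and numbers $x_m\downarrow0$ such that the single statistic*

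$$W_n=\sup_m\min\{|L_n(k^{(m)})|,\,x_m\}$$

*satisfies $\liminf_{\theta\to0}c_-(\theta)/\theta^2\ge\rho(h)^2$ for every regular alternative. For a suitable constant $C_0$, the same holds for $\max\{W_n,\|D_n\|_\infty/C_0\}$. The latter test is also consistent against every law that violates one of the identities.*

Let $K(\theta)$ be the minimal Kullback–Leibler distance from the alternative to $H_0$. The Bahadur–Raghavachari inequality [16] states that $c_+(\theta)\le2K(\theta)$. Whenever we speak of efficiency, regularity is understood to include the usual expansion

$$2K(\theta)=I(h)\theta^2+o(\theta^2),\qquad I(h)>0,$$

where $I(h)$ is the squared distance from $h$ to the line spanned by the scale score (cf. [13, Theorem 3]).

By parts (a) and (b), the supremum of the local Bahadur efficiencies of all non-degenerate seminorm statistics is

$$e(h)=\frac{\operatorname{dist}(h,\mathcal B)^2}{I(h)}. \tag{4}$$

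By Theorem 1, it depends on the identities only through their common zeros and the multiplicities of these zeros.

## 5 Application to the Lévy distribution

Now let $f=f_0$, so that $\alpha=1/2$ and $\kappa=1$. For $\operatorname{Re}s>1/2$, the space $E(s,1)$ is spanned by the function $h_s$ determined by

$$E[h_s(X)e^{-\lambda X}]=(2\lambda)^{s/2}e^{-\sqrt{2\lambda}},\qquad\lambda>0. \tag{5}$$

Up to a constant, $h_sf_0$ is the fractional derivative of $f_0$ of order $s/2$. Let $R_{n,u}^{[a,b]}$ denote the second statistic in (3), formed from (1) with general $a,b$.

**Theorem 4.**

*(a) For all $a,b>0$, the blind space of (1) is infinite-dimensional. It is the closed span of the functions $\partial_s^jh_s$, where $p^s+(1-p)^s=1$, $\operatorname{Re}s>1/2$ and $0\le j<m(s)$. For $a=b$ these roots are $s=1+2\pi i l/\log2$, $l\in\mathbb Z$. Against regular alternatives with scores in the corresponding space, all the statistics $J_{n,u}$ and $|R_{n,u}|$ have $c_+(\theta)=o(\theta^2)$.*

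*(b) Fix $a\ne b$. Using only linear combinations of $R_{n,u}$ and $R^{[a,b]}_{n,u}$, $u\ge1$, one can form a statistic $W_n$ as in Theorem 3(c) whose local Bahadur efficiency is one against every regular alternative.*

*(c) For every $h\in H$, the distance from $h$ to the blind space of (1) tends to zero as $a/b\to0$. Hence so does the bound (4). The same holds for the identity $(X_1+\dots+X_m)/m^2\overset d=X_1$ as $m\to\infty$.*

For example, $(X_1+4X_2)/9\overset d=X_1$ does characterize the Lévy laws. Nevertheless, it is blind to the real and imaginary parts of $h_s$ for each of the infinitely many roots of $1+2^s=3^s$ with $\operatorname{Re}s>1/2$. Combined with $(X_1+X_2)/4\overset d=X_1$, it gives full efficiency.

## 6 Concluding remarks

For tests based on linear forms, we have separated the loss of efficiency caused by the identities from the loss caused by the statistic. The first is given by (4). The second can be made arbitrarily small by the choice of weights.

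The upper bounds concern the classes of statistics in Theorems 2 and 3(a). They do not cover degenerate statistics or weights that change with $n$. All results are asymptotic, and we make no claim about the small-sample power of $W_n$. Natural next steps are a numerical evaluation of (4) and an extension to unknown location and index.

## Appendix A – Proofs

The letter $C$ denotes constants that may change from line to line. We use the following standard facts.

* A stable density is smooth with bounded derivatives, and it is unimodal [21].
* On a heavy tail, $f(x)$ is asymptotic to a positive multiple of $|x|^{-1-\alpha}$ [23, Chapter 2].
* If only the right tail is heavy, then $Ee^{-\lambda X}=\exp(c\lambda^\alpha)$ for $\operatorname{Re}\lambda\ge0$, with a real constant $c$ [23, Chapter 2].

### Proof of Theorem 1

*Step 1: the semigroup.* Each map $h\mapsto r_h(t)$ is a bounded functional on $H$, and $r_h$ determines $h$. Independence and stability give

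$$r_{T_ch}(t)=r_h(c^{1/\alpha}t). \tag{6}$$

Hence $S_\tau=T_{e^{-\tau}}$, $\tau\ge0$, is a semigroup of injective contractions of $H$.

The functions $e^{itx}$ are total in $L^2(P)$ and $r_h$ is continuous, so $S_\tau h\to h$ weakly as $\tau\to0$. Since $\|S_\tau h\|\le\|h\|$, the convergence is strong. The space $\mathcal B$ is closed and invariant under the semigroup. Let $-\mathcal L$ be the generator of the restriction to $\mathcal B$.

By (6), $A_i$ acts on transforms by sending $\partial_s^j|t|^{\alpha s}$ to $\partial_s^j(M_i(s)|t|^{\alpha s})$. Suppose $M_i$ vanishes to exact order $\nu\ge0$ at $s$. By Leibniz's rule, $A_i$ annihilates $|t|^{\alpha s}Q(\log|t|)$, for a polynomial $Q\neq0$, if and only if $\deg Q<\nu$. Therefore, with $m(s)=0$ for $s\notin Z$,

$$E(s,m)\cap\mathcal B=E\big(s,\min\{m,m(s)\}\big). \tag{7}$$

In particular, the closed span in the theorem is contained in $\mathcal B$.

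*Step 2: the reverse inclusion.* Write $M_1(s)=e^{-\tau_*s}\tilde M(s)$, where $\tau_*\ge0$ and

$$\tilde M(s)=\sum_{l=0}^Lc_le^{-\tau_ls},\qquad 0=\tau_0<\dots<\tau_L,\quad c_l\neq0.$$

Then $A_1=S_{\tau_*}\sum_lc_lS_{\tau_l}$. By injectivity, $\sum_lc_lS_{\tau_l}=0$ on $\mathcal B$. Define an entire function, with values in the bounded operators on $\mathcal B$, by

$$\Lambda(s)h=\sum_lc_l\int_0^{\tau_l}e^{-s(\tau_l-\tau)}S_\tau h\,d\tau .$$

The basic integral identity for semigroups [5, Section II.1] gives

$$(s-\mathcal L)\Lambda(s)h=\sum_lc_l(S_{\tau_l}-e^{-s\tau_l})h=-\tilde M(s)h,\qquad h\in\mathcal B.$$

Also, $\Lambda(s)$ commutes with $\mathcal L$ on its domain. Thus the resolvent

$$\mathcal R(s)=(s-\mathcal L)^{-1}=-\Lambda(s)/\tilde M(s)$$

is meromorphic in $\mathbb C$.

We bound it on large contours. Clearly $\|\Lambda(s)\|\le C\max\{1,e^{-\tau_L\operatorname{Re}s}\}$. If $C_1$ is large and $|\operatorname{Re}s|\ge C_1$, then an extreme term of $\tilde M$ dominates, and

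$$|\tilde M(s)|\ge C^{-1}\max\{1,e^{-\tau_L\operatorname{Re}s}\}.$$

By Dirichlet's approximation theorem, there are $\omega_n\to\infty$ with $e^{i\tau_l\omega_n}\to1$ for all $l$. Then

$$\tilde M(s\pm i\omega_n)\to\tilde M(s)\quad\text{locally uniformly.} \tag{8}$$

Choose $y_0$ such that $\tilde M$ has no zero on the segment $[-C_1,C_1]+iy_0$. Let $\Gamma_n$ be the boundary of the square $|\operatorname{Re}s|\le\omega_n$, $|\operatorname{Im}s-y_0|\le\omega_n$. The preceding estimates and (8) show that $\|\mathcal R(s)\|\le C$ on $\Gamma_n$, uniformly for large $n$.

For $h$ in the domain of $\mathcal L^2$, which is dense in $\mathcal B$, we have

$$\mathcal R(s)h=\frac hs+\frac{\mathcal Lh}{s^2}+\frac{\mathcal R(s)\mathcal L^2h}{s^2}.$$

Consequently

$$\frac1{2\pi i}\oint_{\Gamma_n}\mathcal R(s)h\,ds=h+O(\omega_n^{-1}).$$

The left side is a finite sum of residues. The residue $v\in\mathcal B$ at a pole $s$ of order $m$ satisfies $(\mathcal L-s)^mv=0$ [5, Section IV.1]. Hence $S_\tau v$ is $e^{-s\tau}$ times a polynomial in $\tau$ of degree less than $m$. By (6), $v\in E(s,m)$, and by (7), $v\in E(s,m(s))$. This proves the first assertion.

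*Step 3: $\alpha<2$ and $\operatorname{Re}s\le1/2$.* The functionals

$$h\mapsto|t|^{-\alpha/2}E[h(X)(e^{itX}-1)]$$

on $L^2(P)$ have squared norms $2|t|^{-\alpha}(1-\operatorname{Re}\varphi(t))\le C$. Since $\alpha<2$, they tend to zero as $t\to0$ on bounded functions with bounded support. By density they do so on all of $L^2(P)$. Thus $r_h(t)=o(|t|^{\alpha/2})$ for every $h\in H$, which forces $E(s,m)=\{0\}$.

*Step 4: two heavy tails and $\operatorname{Re}s>1/2$.* Clearly $\dim E(s,m)\le2m$. Put $\gamma=\alpha s$, and let $w_\gamma^\pm$ be the inverse Fourier transform of $|t|^\gamma\varphi(t)\mathbf 1\{\pm t>0\}$.

The $j$th derivative of the latter function is at most $C|t|^{\operatorname{Re}\gamma-j}e^{-|t|^\alpha/C}$ in modulus. For $|x|\ge1$, split the inversion integral by a smooth cutoff at $|t|\asymp1/|x|$. Estimate the inner part directly, and integrate the outer part by parts $j>\operatorname{Re}\gamma+1$ times. This gives

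$$|w^\pm_\gamma(x)|\le C(1+|x|)^{-1-\operatorname{Re}\gamma}, \tag{9}$$

locally uniformly in $\gamma$.

We have $f(x)\ge C^{-1}(1+|x|)^{-1-\alpha}$ and $2\operatorname{Re}\gamma>\alpha$, so $w_\gamma^\pm/f\in L^2(P)$. Its mean is zero because the Fourier transform vanishes at the origin. The map $s\mapsto w^\pm_{\alpha s}/f$ is pointwise holomorphic and locally dominated in $L^2(P)$, hence holomorphic with values in $H$. Its derivatives of orders $0,\dots,m-1$, for the two signs, are $2m$ linearly independent elements of $E(s,m)$.

*Step 5: one heavy tail and $\operatorname{Re}s>1/2$.* By reflection, assume that the right tail is heavy. By the Cauchy–Schwarz inequality, each $r_h$ extends holomorphically to the upper half-plane and is continuous up to the real axis. It is therefore determined by its values on $t>0$, and $\dim E(s,m)\le m$.

Let $w_\gamma$ be the inverse Fourier transform of $(-it)^\gamma\varphi(t)$, and let $x_0$ be a mode of $f$. The function $w_\gamma$ satisfies (9), so $|w_\gamma|^2/f$ is integrable on $[x_0,\infty)$. It remains to consider $x\le x_0$.

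There $f$ is nondecreasing, and $f(x)\le C_\lambda e^{\lambda x}$ for every $\lambda>0$ by Markov's inequality. Fix an integer $j>\operatorname{Re}\gamma$. The Landau–Kolmogorov inequality on a half-line states that

$$\|f^{(j)}\|_\infty\le C\|f\|_\infty^{3/4}\|f^{(4j)}\|_\infty^{1/4}.$$

Applied on $(-\infty,x]$, it gives $|f^{(j)}(x)|\le Cf(x)^{3/4}$ for $x\le x_0$. We claim that

$$w_\gamma(x)=\frac1{\Gamma(j-\gamma)}\int_0^\infty y^{j-\gamma-1}f^{(j)}(x-y)\,dy. \tag{10}$$

Indeed, the right side multiplied by $e^{-\lambda x}$ is a convolution of integrable functions, with Fourier transform $(\lambda-it)^\gamma\varphi(t+i\lambda)$. Invert this transform and let $\lambda\downarrow0$. Dominated convergence applies because $|\varphi(t+i\lambda)|\le Ce^{-|t|^\alpha/C}$ for $0\le\lambda\le1$. This proves (10).

For $x\le x_0$ and $y\ge0$,

$$|f^{(j)}(x-y)|\le Cf(x-y)^{3/4}\le Cf(x)^{1/2}e^{(x-y)/4}.$$

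By (10), $|w_\gamma(x)|^2\le Cf(x)e^{x/2}$ for $x\le x_0$, locally uniformly in $\gamma$. Hence $w_\gamma$ vanishes where $f$ does, and $w_\gamma/f\in H$. As in Step 4, $s\mapsto w_{\alpha s}/f$ is holomorphic, and its derivatives give $m$ linearly independent elements of $E(s,m)$. This completes the proof of (a).

*Step 6: $\alpha=2$.* Here $r_h$ is entire and $r_h(0)=0$. A nonzero function of this kind has the form $t^{2s}Q(\log t)$ on $t>0$ only if $2s$ is a positive integer and $Q$ is constant. The function $f^{(j)}/f$, which is a Hermite polynomial of degree $j$, has transform $(-it)^j$. This proves (b). ∎

### Proof of Corollary 1

Nonzero elements of the spaces $E(s,m)$ with different $s$ are linearly independent. So (a) follows from Theorem 1.

For (b), we have $\tilde M(1)=0$. By (8) and Hurwitz's theorem, $\tilde M$ has zeros $1+i\omega_n+o(1)$. Infinitely many of these lie in $\operatorname{Re}s>1/2$.

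For (c), the zeros of $2^{1-s}-1$ are the points $s=1+2\pi il/\log2$, and they are simple. Suppose that $p^s+(1-p)^s=1$ at such a point with $l\ne0$. Equality in the triangle inequality forces $p^{s-1}=(1-p)^{s-1}=1$. Thus $p$ and $1-p$ are, in some order, $y^{-j}$ and $y^{-k}$, where $y=2^{1/|l|}$ and $0<j<k$ are integers. Then $y^k-y^{k-j}-1=0$, so $y$ is an algebraic unit. This contradicts $y^{|l|}=2$.

For (d), the function $\sum_jp_j^s-1$ is strictly decreasing on the real line, so $s=1$ is its only real zero. Apply Theorem 1(b). ∎

### Proof of Theorem 2

For a form $U$ and a df $G$, replacing the variables one at a time gives

$$P_G(U\le x)-P_F(U\le x)=\sum_j\int(G-F)\big((x-y)/p_j^{1/\alpha}\big)\,\nu_j^G(dy). \tag{11}$$

Here $\nu_j^G$ is the law of $\sum_{l\ne j}p_l^{1/\alpha}X_l$, with $X_l\sim G$ for $l<j$ and $X_l\sim F$ for $l>j$. It converges weakly to $\nu_j^F$ as $\|G-F\|_\infty\to0$. The same formula for two arbitrary dfs gives a constant $C_0$ with

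$$\|\Delta(G)-\Delta(G')\|_\infty\le C_0\|G-G'\|_\infty. \tag{12}$$

The adjoint of $T_c$ is $T_c^*k(x)=Ek(c^{1/\alpha}x+(1-c)^{1/\alpha}Y)$. For $k\in\mathcal K^d$ put

$$\psi_k=\sum_iA_i^*\big(k_i-Ek_i(X)\big).$$

This function is bounded, and

$$\langle h,\psi_k\rangle=\sum_i\langle A_ih,k_i\rangle=\sum_i\int k_i\,d\mu_{h,i}.$$

Since $\mathcal K$ is dense, $h$ is orthogonal to all $\psi_k$ exactly when $h\in\mathcal B$. Hence

$$\{\psi_k:k\in\mathcal K^d\}\ \text{is a dense subspace of }\mathcal B^\perp. \tag{13}$$

Also $\mathcal B^\perp\ne\{0\}$, by Theorem 1 and (7), because $M_1(s)\neq0$ for large real $s$.

**Lemma 1.** *For each $k\in\mathcal K^d$ there is a nondecreasing function $\chi$ with $\chi(0+)=0$ such that*

$$\Big|L_n(k)-\frac1n\sum_{j=1}^n\psi_k(X_j)\Big|\le\|F_n-F\|_\infty\ \chi\big(\|F_n-F\|_\infty+|\hat\sigma-1|\big).$$

*Proof.* Integration by parts gives

$$L_n(k)=-\sum_i\int\Delta_i(F_n)(x)\,\hat\sigma^{-1}k_i'(x/\hat\sigma)\,dx.$$

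Dilation is continuous in $L^1(dx)$ and $\Delta(F)=0$. So, by (12), replacing $\hat\sigma$ by $1$ causes an error of the stated form. By (11), what remains is a signed sum of terms

$$-\int(F_n-F)(x/p_j^{1/\alpha})\Big[\int k_i'(x+y)\,\nu_j^{F_n}(dy)\Big]dx,$$

together with the corresponding terms for the $q_j$.

The expression in brackets, as an element of $L^1(dx)$, is continuous under weak convergence of the probability measure. For a nonnegative continuous $k_i'$ with compact support this is Scheffé's lemma. The general case follows by linearity and density.

We may therefore replace $\nu_j^{F_n}$ by $\nu_j^F$, again with an error of the stated form. The term then equals $\int T_{p_j}^*k_i\,d(F_n-F)$. Summation gives the claim. ∎

Now let $\theta=n^{-1/2}$. The alternatives are contiguous to the null, so $\hat\sigma\to1$ in probability. By [20, Theorem 3.10.12], $\sqrt n(F_n-F)$ converges weakly to an $F$-Brownian bridge plus the function $\int_{-\infty}^{\,\cdot}h\,dP$.

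Suppose that dfs $G_n$ satisfy $\sqrt n(G_n-F)\to v$ uniformly, where $v$ is continuous and vanishes at $\pm\infty$. The translates of $v$ are bounded and uniformly equicontinuous. So (11) shows that $\sqrt n\Delta(G_n)$ converges uniformly to a limit that is linear in $v$, continuous and zero at $\pm\infty$. For $v=\int_{-\infty}^{\,\cdot}h\,dP$ this limit is $\mu_h$. A dilation of the argument by a factor tending to one does not change the limit. The extended continuous mapping theorem gives

$$\sqrt nD_n\overset D\to\xi+\mu_h,$$

where $\xi$ is a centred Gaussian process that does not depend on $h$.

By contiguity, $\Psi(\xi+\mu_h)$ has no atom at $c$. The limiting power is therefore $P(\Psi(\xi+\mu_h)>c)$, which equals $\varepsilon$ for $h\in\mathcal B$.

Let $h^\perp$ be the projection of $h$ on $\mathcal B^\perp$. Since $\mu_h=\mu_{h^\perp}$, the limiting power is the same as against an alternative with score $h^\perp$. The asymptotic Neyman–Pearson bound [19, Theorem 15.4] shows that it is at most $\Phi(\|h^\perp\|-z_\varepsilon)$, and $\|h^\perp\|=\rho(h)$.

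Finally, Lemma 1 and Le Cam's third lemma give

$$\sqrt nL_n(k)\overset D\to\mathcal N\big(\langle h,\psi_k\rangle,\|\psi_k\|^2\big).$$

By (13), the supremum of $\langle h,\psi_k\rangle/\|\psi_k\|$ over $\psi_k\ne0$ is $\rho(h)$. ∎

### Proof of Theorem 3

Let $Q$ be a law and let $c>\mathrm{KL}(Q\,\|\,P)$. The law of large numbers for the log-likelihood ratio gives, for any events $\mathcal E_n$ depending on $n$ observations,

$$Q(\mathcal E_n)\le o(1)+e^{nc}P(\mathcal E_n). \tag{14}$$

**Lemma 2.** *Consider a regular alternative with score $h$, and let $\eta>0$. For all sufficiently small $\theta>0$,*

$$\lim_{n\to\infty}P_\theta\big(\|D_n-\theta\mu_h\|_\infty\le\eta\theta\big)=1.$$

*Proof.* Let $G_\theta$ be the df of the alternative. Regularity gives $g(\cdot;\theta)=f+\theta hf+o(\theta)$ in $L^1(dx)$. Expanding the product density and using $E[h(X_j)\mid U]=T_{p_j}h(U)$, we get

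$$\|\Delta(G_\theta)-\theta\mu_h\|_\infty=o(\theta).$$

By (12) and the Glivenko–Cantelli theorem, $\Delta(F_n)\to\Delta(G_\theta)$ uniformly, almost surely.

The function $\mu_h$ is continuous and vanishes at $\pm\infty$. So there is $\delta>0$ with $\|\mu_h(\sigma\,\cdot)-\mu_h\|_\infty\le\eta/3$ whenever $|\sigma-1|\le\delta$. For small $\theta$, the Kullback–Leibler distance from the alternative to $P$ is below the exponential rate in (2). Then (14) gives $P_\theta(|\hat\sigma-1|>\delta)\to0$, and the lemma follows. ∎

*(a)* The map $v\mapsto N(\mu_v)$ is a nonzero continuous seminorm on $H$, so it has no local maximum. Bounded functions are dense in $H$. Given $\eta>0$, we can therefore find a bounded $v\in H$ and a number $y$ with

$$\|v-h^\perp\|<\eta,\qquad N(\mu_h)=N(\mu_{h^\perp})<y<N(\mu_v).$$

Let $Q_\theta$ have density $(1+\theta v)f$. For small $\theta$, Lemma 2 gives

$$P_\theta(T_n<\theta y)\to1,\qquad Q_\theta(T_n\ge\theta y)\to1.$$

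The first relation shows that $\pi_n\ge P(T_n\ge\theta y)$ with $P_\theta$-probability tending to one. The second, with (14), gives

$$\liminf_{n\to\infty}n^{-1}\log P(T_n\ge\theta y)\ge-\mathrm{KL}(Q_\theta\,\|\,P).$$

Hence

$$c_+(\theta)\le2\,\mathrm{KL}(Q_\theta\,\|\,P)=\theta^2\|v\|^2+o(\theta^2).$$

Since $\|v\|\le\rho(h)+\eta$ and $\eta$ is arbitrary, (a) follows.

*(b)* Let $\|\psi_k\|\le1$. We first show that

$$\limsup_{n\to\infty}n^{-1}\log P(|L_n(k)|>x)\le-\tfrac12\big(1-\eta_k(x)\big)x^2 \tag{15}$$

for a function $\eta_k\ge0$ with $\eta_k(0+)=0$.

Fix $\eta\in(0,1)$ and choose $\delta$ with $\chi(2\delta)\le\eta$. For $x\le\delta$, Lemma 1 shows that $|L_n(k)|>x$ implies one of the events

$$|\hat\sigma-1|>\delta,\qquad\|F_n-F\|_\infty>x,\qquad\Big|\frac1n\sum_j\psi_k(X_j)\Big|>(1-\eta)x.$$

By (2), the probability of the first decays at a positive exponential rate that does not depend on $x$. The second has rate at least $2x^2$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The third has rate at least $(1-\eta)^2x^2/(2+x\|\psi_k\|_\infty)$, by Bernstein's inequality. Letting $x\to0$ and then $\eta\to0$ proves (15).

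Suppose that a statistic $T_n$ satisfies a bound of the form (15), and that $P_\theta(T_n>\theta y)\to1$ for some $y>0$ and all small $\theta$. Then $\pi_n\le P(T_n>\theta y)$ with $P_\theta$-probability tending to one, and so

$$\liminf_{\theta\to0}c_-(\theta)/\theta^2\ge y^2. \tag{16}$$

By Lemma 2, we have $P_\theta(|L_n(k)|>\theta y)\to1$ for small $\theta$ whenever $y<\langle h,\psi_k\rangle$. By (13), this inner product can be made arbitrarily close to $\rho(h)$ with $\|\psi_k\|\le1$. Choose one such $k$ for each of the given alternatives. A bound of the form (15) is preserved under finite maxima, so (16) proves (b).

*(c)* Choose $k^{(m)}$ so that the functions $\psi_{k^{(m)}}$ form a dense subset of the unit ball of $\mathcal B^\perp$. Choose $x_m\downarrow0$ so that $\eta_{k^{(m)}}(x)\le1/m$ for $x\le x_m$.

The event $\{W_n>x\}$ is the union of the events $\{|L_n(k^{(m)})|>x\}$ over the finitely many $m$ with $x_m>x$. The maximum of $\eta_{k^{(m)}}(x)$ over these $m$ tends to zero with $x$, because each term tends to zero and the $m$th term is at most $1/m$. Thus $W_n$ satisfies a bound of the form (15).

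If $0<y<\rho(h)$, choose $m$ with $\langle h,\psi_{k^{(m)}}\rangle>y$. For small $\theta$ we have $\theta y<x_m$, so $P_\theta(W_n>\theta y)\to1$. Now (16) gives the claim.

Finally, (12) gives $\|D_n\|_\infty/C_0\le\|F_n-F\|_\infty$. Including this term in the maximum therefore preserves the bound (15), and the resulting statistic tends to zero in probability under $H_0$. Under a df $G$ that violates an identity, $\|D_n\|_\infty\to\|\Delta(G)\|_\infty>0$. This gives consistency. ∎

### Proof of Theorem 4

*(a)* In Step 5 of the proof of Theorem 1, the transform of $w_{s/2}/f_0$ extends to $t=i\lambda$ with value $\lambda^{s/2}$. Hence $h_s=2^{s/2}w_{s/2}/f_0$. In particular, $s\mapsto h_s$ is holomorphic on $\operatorname{Re}s>1/2$. The description of $\mathcal B$ now follows from Theorem 1 and Corollary 1(b).

For $a=b$ we have $Ah_2=-h_2/2$. By (5), the Laplace transform of $d\mu_{h_2}$ is strictly negative. So $J_{n,u}$ and $|R_{n,u}|$ are non-degenerate, and Theorem 3(a) applies.

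*(b)* By Corollary 1(c), the blind space of the two identities is spanned by the scale score. Thus $\rho(h)^2=I(h)$.

Let $\mathcal K$ be the span of the functions $(u+x)^{-5/2}$, $u\ge1$, extended to $x<0$ by their values at zero. If $v\in L^2(P)$ is orthogonal to $\mathcal K$, then

$$\int_0^\infty e^{-ut}t^{3/2}E[v(X)e^{-tX}]\,dt=0,\qquad u\ge1.$$

Two applications of the uniqueness theorem for Laplace transforms give $v=0$. So $\mathcal K$ is dense.

For this $\mathcal K$, every $L_n(k)$ is a linear combination of the statistics $R_{n,u}$ and $R_{n,u}^{[a,b]}$. Theorem 3(c) and the Bahadur–Raghavachari inequality show that $c_\pm(\theta)/(2K(\theta))\to1$.

*(c)* Let $H_*$ be the set of $h\in H$ whose distance to the blind space tends to zero. It is a closed linear subspace. We first show that it contains $h_{s_0}$ for every $s_0=1+i\tau$ with $\tau$ real.

The condition $a/b\to0$ means $p\to0$. Put $\ell=\log(1/p)$, and choose $\tau_p\in(2\pi/\ell)\mathbb Z$ with $\tau_p\to\tau$. For $s=1+i\tau_p+\zeta/\ell$,

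$$\frac{M(s)}p=p^{s-1}+\frac{(1-p)^s-1}p\longrightarrow e^{-\zeta}-s_0,$$

locally uniformly in $\zeta$. The limit has a zero. By Hurwitz's theorem, $M$ has zeros $s_p\to s_0$. The functions $h_{s_p}$ lie in the respective blind spaces and converge to $h_{s_0}$.

For the $m$-fold identity, the zeros are $1+2\pi il/\log m$, $l\in\mathbb Z$, and the same conclusion is immediate.

By holomorphy, any vector orthogonal to $H_*$ is orthogonal to $h_s$ for all $\operatorname{Re}s>1/2$. Hence $h_1,h_2,\ldots\in H_*$.

The density $c\,(2\pi)^{-1/2}x^{-3/2}e^{-c^2/(2x)}$ has Laplace transform $e^{-c\sqrt{2\lambda}}$. Differentiate $j$ times at $c=1$ and compare with (5). This shows that $h_j$ is a polynomial in $1/x$ of exact degree $j$.

The variable $1/X$ has the $\chi^2_1$ law, which has an exponential moment. Polynomials in $1/x$ are therefore dense in $L^2(P)$. The centred polynomials $h_1,h_2,\dots$ thus span a dense subspace of $H$, and $H_*=H$. ∎
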